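# Products of Sum of Squares Circuits: A Hurwitz–Radon Theorem

Claude

*Autonomous unpublished manuscript*

## Abstract

A sum of compatible squares (SOCS) circuit encodes a distribution as a sum of $r$ squared circuits. Real, complex and quaternionic squared circuits are the cases $r=1,2,4$. Expanding the product of two such models multiplies their numbers of squares, and we ask when this growth can be avoided. We prove that sums of $r$ squares are closed, with polynomial overhead, under multiplication by sums of $k$ squares *if and only if $k$ is at most the Hurwitz–Radon number $\rho(r)$*. Otherwise, keeping $r$ squares can require size $2^{\Omega(d)}$ on $d$ Boolean variables, even when the two factors are independent. In particular, sums of $r$ squares are closed under products exactly for $r\in\{1,2,4,8\}$. We then use error-correcting codes to write arbitrarily long products of independent factors with exponentially fewer squares than the Hurwitz–Radon construction uses. Finally, for continuous variables and arbitrary input functions, we show that the worst-case number of squares in a product is exactly the answer to the real Hurwitz problem.

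## 1 Introduction

Tractable probabilistic models are often built from smaller ones. We multiply them to combine experts, to impose constraints, or to join independent groups of variables. Probabilistic circuits (PCs) support this operation efficiently when the factors are compatible (Vergari et al. 2021).

Squaring lets a PC use negative parameters and still output non-negative values (Loconte et al. 2024). A single real square, however, can be exponentially less succinct than a monotonic PC (Loconte, Mengel, and Vergari 2025; Wang and Van den Broeck 2025). Loconte, Mengel, and Vergari, henceforth LMV, therefore introduced *sums of compatible squares*. They showed that a squared circuit over a hypercomplex algebra of dimension $2^\omega$ is a sum of $2^\omega$ real squares. They also used circuit products to obtain models whose expansion has exponentially many squares.

These two observations suggest a question: *does multiplying circuits really increase the number of squares they need?* Sometimes it does not, since $|a|^2|b|^2=|ab|^2$ for complex circuits $a,b$. Hurwitz and Radon classified the bilinear identities of this kind. But a circuit for a product need not be bilinear in the factors, and can discard their representations altogether. On Boolean variables, every non-negative function is even a single square. Any obstruction there must come from circuit size.

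**Our theoretical contributions** are as follows. We prove that polynomial size enforces exactly the Hurwitz–Radon threshold, and that crossing it has a strongly exponential cost (Section 3, Table 1). We show that the number of squares in a product of independent factors saturates far below this threshold (Section 4). We then characterize arbitrary numbers of squares over continuous variables (Section 5). All results concern exact representation.

| $r$ | odd | 2 | 4 | 6 | 8 | 16 | 32 | 64 | 128 | 256 |
|---|---|---|---|---|---|---|---|---|---|---|
| largest $k$ | 1 | **2** | **4** | 2 | **8** | 9 | 10 | 12 | 16 | 17 |

*Table 1: The largest $k$ such that a sum of $r$ squares times a sum of $k$ squares is always a polysize sum of $r$ squares.*

## 2 From Squared PCs to Counting Squares

**Definition 1 (Structured circuit).** A *vtree* is a rooted binary tree whose leaves are the variables. A circuit *respecting* it is a computational graph whose units are attached to vtree nodes:

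- an input unit at a leaf computes an arbitrary real function of that variable;
- a sum unit computes a real linear combination of units at its own node;
- a product unit multiplies two units, one at each child of its node.

The output is at the root, and the *size* $|c|$ counts units and edges. A circuit is *structured* if it respects some vtree. Circuits are *compatible* if they respect the same one.

**Definition 2 ($r$-SOCS).** An *$r$-SOCS* computes $c_1^2+\dots+c_r^2$ for compatible circuits $c_i$. Its size is $\sum_i|c_i|$, and we denote this class by $\Sigma^2_r$. We say that $\Sigma_r^2$ *absorbs* $\Sigma_k^2$ if the product of any $r$-SOCS and any $k$-SOCS over a common vtree is computed by an $r$-SOCS of polynomial size.

As in LMV, our lower bounds measure the circuits before squaring.

**Sums-of-squares formulas.** A formula of type $[k,\ell,r]$ is an identity
$$(u_1^2+\dots+u_k^2)(v_1^2+\dots+v_\ell^2)=B_1(u,v)^2+\dots+B_r(u,v)^2$$
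with bilinear forms $B_i$. The *Hurwitz problem* asks for the least possible $r$, written $k*\ell$ over the reals. Write $r=2^{4a+b}t$ with $t$ odd and $0\le b\le3$, and set $\rho(r)=8a+2^b$.

**Theorem 0 (Hurwitz and Radon; see Shapiro 2000).** *Over any field of characteristic other than 2, the following are equivalent: (i) $k\le\rho(r)$; (ii) there is a formula of type $[k,r,r]$; (iii) there are $r\times r$ matrices $A_1,\dots,A_k$ with*
$$A_i^\top A_j+A_j^\top A_i=2\delta_{ij}I.\tag{1}$$

Formulas immediately give circuits. The product of compatible circuits $a_i,b_j$ has a circuit of size $O(|a_i||b_j|)$ on the same vtree (Vergari et al. 2021). Each $B_t(a,b)$ is a linear combination of these products, which proves the following.

**Proposition 1.** *The product of a $k$-SOCS of size $s$ and an $\ell$-SOCS of size $s'$ over a common vtree is a $(k*\ell)$-SOCS of size $O((k*\ell)ss')$.*

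## 3 A Limitation of Few Squares

We now show that when the formula $[k,r,r]$ does not exist, no other construction can replace it. On a block $\mathbf U=\{X_i,M_i,S_i: i\in\mathbb Z_n\}$ of $3n$ Boolean variables, define
$$\mathsf{DIST}(\mathbf U)=\sum_{i,\sigma\in\mathbb Z_n}M_iS_\sigma(X_i-X_{i+\sigma})^2 .$$
Let $L=r^2+2$. Take disjoint blocks $\mathbf U_{jl}$ for $(j,l)\in[r]\times[L]$ and $\mathbf U'_{jl}$ for $(j,l)\in[k]\times[L]$, with $d=3(r+k)Ln$ variables in total. Our separating functions are
$$F=\sum_{j=1}^r\Big(\sum_{l=1}^Lw_{jl}\,\mathsf{DIST}(\mathbf U_{jl})\Big)^2,\qquad G=\sum_{j=1}^k\Big(\sum_{l=1}^Lw'_{jl}\,\mathsf{DIST}(\mathbf U'_{jl})\Big)^2.\tag{2}$$
The weights are any reals that are algebraically independent over $\mathbb Q$. By the Lindemann–Weierstrass theorem, we may take $e^{\sqrt p}$ for distinct primes $p$.

**Theorem 1.** *Fix $r$ and $k>\rho(r)$. On every vtree, $F$ is an $r$-SOCS and $G$ is a $k$-SOCS of size $O(d^3)$. However, if $FG=c_1^2+\dots+c_r^2$ for structured circuits $c_i$, then $\max_i|c_i|\ge2^{\Omega(d)}$. This holds even if each $c_i$ has its own vtree.*

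Appendices A.1–A.4 give the proof, and show that suitable rational weights work too. The idea is to collect functions of subexponential rank into a commutative ring. This ring has derivations, obtained by differentiating *real numbers* with respect to the weights. We show that, locally in this ring, any vector $c$ with $\|c\|^2=FG$ must be a matrix times the vector of inner sums of $F$. Differentiating that matrix at a point where it vanishes produces a solution of Eq. (1).

Together with Proposition 1, this answers our question.

**Corollary 1.** *$\Sigma^2_r$ absorbs $\Sigma_k^2$ if and only if $k\le\rho(r)$. In particular, $\Sigma_r^2$ is closed under products with polynomial overhead if and only if $r\in\{1,2,4,8\}$.*

For example, two independent distributions may each have a small 3-SOCS while their joint distribution has none. A fourth square restores polynomial size.

**Hypercomplex squared PCs.** Let $\mathbb A_\omega$ be the Cayley–Dickson algebra of dimension $2^\omega$. For fixed $\omega$, a squared structured circuit over $\mathbb A_\omega$ is a polysize $2^\omega$-SOCS (LMV, Theorem 3). Conversely, $\sum_ic_i^2=|\sum_ie_ic_i|^2$, where the $e_i$ are the basis units of $\mathbb A_\omega$.

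**Corollary 2.** *Squared PCs over $\mathbb A_\omega$ are closed under compatible products with polynomial overhead exactly for the reals, complex numbers, quaternions and octonions. For every fixed $\omega\ge4$, a product can require size $2^{\Omega(d)}$.*

This contrasts with fields, where sums of $2^\omega$ squares are closed under products for every $\omega$ (Pfister 1965).

**Relation to earlier lower bounds.** The lower bounds for squared PCs in LMV and in Wang and Van den Broeck (2025) use square root rank, and so concern one real square. Glasser et al. (2019) give unbounded separations between real Born machines, complex Born machines and locally purified states. Gonçalves and Zuidberg Dos Martires (2026) bound more general structured models through matrix rank. That method cannot apply here, since $FG$ itself has a small structured circuit.

Our cyclic shifts come from Fortune, Hopcroft, and Schmidt (1978). Differentiating a sum of products and then counting ideal generators is familiar from algebraic complexity (e.g., Kumar 2019). Erman, Sam, and Snowden (2019) combine ultraproducts with derivations to study polynomial rings.

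## 4 Long Products Need Few Squares

Let $\delta(k)=2^{k/2+O(1)}$ be the least $r$ with $\rho(r)\ge k$. By Corollary 1, this is the fewest squares for which we can keep multiplying by $k$-SOCS, if all we know about the running product is its number of squares. One might therefore expect long products to need $\delta(k)$ squares. In fact, they need exponentially fewer.

**Theorem 2.** *For every $k$ there is $N(k)\le2^{0.445k+O(1)}$ with the following property. The product of any number of $k$-SOCS over disjoint sets of variables, of total size $s$, is an $N(k)$-SOCS of size $O_k(s)$. One can take $N(24)=256$, whereas $\delta(24)=2048$.*

Appendix A.5 gives the construction. We multiply Clifford matrices into a starting vector defined by a self-dual code, namely a Majorana stabilizer state (Bravyi, Terhal, and Leemhuis 2010). Its low-order correlations vanish, and they still vanish after each multiplication. As a result, one fixed low-dimensional projection always retains exactly the same fraction of the norm.

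## 5 Do All Products Follow the Hurwitz Problem?

Theorem 1 decides when the number of squares must grow. Over continuous variables we can also say by how much.

Arbitrary input functions make this delicate, because they can remove polynomial obstructions. For example, LMV show that the Motzkin polynomial $F_{\mathcal M}=1+X^4Y^2+X^2Y^4-3X^2Y^2$ has no SOCS with polynomial inputs. Yet the known identity
$$(1+X^2)F_{\mathcal M}=(1-X^2Y^2)^2+X^2(1-Y^2)^2+X^2Y^2(1-X^2)^2$$
makes it a 3-SOCS with inputs $X^i/\sqrt{1+X^2}$ and $Y^j$. For worst-case products, no choice of inputs helps.

**Theorem 3.** *Let $F_k=\sum_{j=1}^k(X_j-Y_j)^2$ on $[0,1]^{2k}$, and let $F'_\ell$ be a copy of $F_\ell$ on new variables. The least $r$ such that $F_kF'_\ell$ is a sum of $r$ squared circuits, of any finite size and with arbitrary input functions, is $k*\ell$.*

We prove this in Appendix A.6, using the semialgebraic selection argument that Scheiderer (2018) and Fawzi (2021) apply to semidefinite representations. Two questions remain.

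**Open Question 1.** *Over Boolean variables, is $k*\ell$ the least number of squares that represents every product of a $k$-SOCS and a compatible $\ell$-SOCS in polynomial size?*

Our Boolean proof produces matrices over a field that need not be real. This is harmless for Theorem 0, but general formulas depend on the field (Zhang and Zhu 2026).

**Open Question 2.** *Can $N(k)$ in Theorem 2 be subexponential?*

## 6 Conclusion

We determined exactly when a sum of squares circuit can be multiplied by another without gaining squares. Although circuits may use any representation of the product, polynomial size leaves them the same threshold as bilinear identities. Long products of independent factors are much cheaper than their expansion suggests, as their number of squares is bounded independently of their length.

## A Proofs

### A.1 Preliminaries

**Ranks.** A *$\mathbf Y$-slice* of a function $g$ is obtained by fixing all variables outside $\mathbf Y$. Let $\operatorname{rank}_{\mathbf Y}(g)$ be the dimension of the span of these slices. It is unchanged when $\mathbf Y$ is replaced by its complement, and fixing variables cannot increase it. We also use two standard facts.

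**(R1)** If the sets $\mathbf Y_i$ are disjoint and the $\mathbf Y_i$-slices of $g$ lie in spaces $V_i$, then its $\bigcup_i\mathbf Y_i$-slices lie in $\bigotimes_iV_i$. In particular, rank is submultiplicative over disjoint unions.

**(R2)** If $\mathbf Y$ is the set of leaves below a node of the vtree of $c$, then $\operatorname{rank}_{\mathbf Y}(c)\le|c|$. Indeed, by induction towards the root, every $\mathbf Y$-slice is a linear combination of the units at that node.

**Regular sequences.** Rings are commutative, but not necessarily Noetherian. We call $u_1,\dots,u_t$ *regular* if multiplication by each $u_i$ is injective modulo $(u_1,\dots,u_{i-1})$. These are the weak regular sequences of Bruns and Herzog (1998). Localization preserves them. We recall four facts, with proofs.

**(C1)** *If two regular sequences differ only in one entry, $u$ versus $u'$, then putting $uu'$ in that position gives a regular sequence.* Let $A$ be the quotient by the preceding entries. The remaining entries are regular on both ends of the exact sequence $0\to A/(u')\to A/(uu')\to A/(u)\to0$, and hence on its middle term.

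**(C2)** *A proper ideal $\mathfrak a\subset A$ with $h$ generators contains no regular sequence of length $h+1$.* Let $H_i$ be Koszul homology on these generators, which is annihilated by $\mathfrak a$. For a regular sequence in $\mathfrak a$, put $A_i=A/(u_1,\dots,u_i)$. The long exact sequence gives surjections $H_i(A_i)\to H_{i-1}(A_{i-1})$. But $H_0(A)=A/\mathfrak a\neq0$ and $H_{h+1}=0$.

**(C3)** *If $u,v$ is regular and $v$ is a nonzerodivisor, then $u$ is a nonzerodivisor modulo $v$.* If $ug=vh$, then $h=uh'$, and so $g=vh'$.

**(C4)** *Let $u,v$ be regular in $A$, and let $x$ lie in its total ring of fractions. If $ux,vx\in A$, then $x\in A$.* The equality $v(ux)=u(vx)$ gives $ux\in uA$, and we cancel $u$.

### A.2 From circuits to ranks

Let $\mathcal I$ and $\mathcal I'$ index the blocks of $F$ and $G$, and let $q=(r+k)L$ be the number of blocks. For $a\in\mathcal I\cup\mathcal I'$, we write $\mathbf U_a$ for the block and $w_a$ for its weight.

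**Lemma A.1.** *There are constants $K,\eta>0$, depending only on $r$ and $k$, such that the following holds for large $n$. Let $c_1,\dots,c_r$ be structured circuits of size at most $s$. For some $m\ge\eta n$, we can fix all variables except two strings $x_a,y_a\in\{0,1\}^m$ in each block, so that*

1. *$\mathsf{DIST}(\mathbf U_a)$ becomes the Hamming distance $\operatorname{Ham}(x_a,y_a)$;*
2. *the restricted circuits satisfy $\operatorname{rank}_{x_a}(c_i)\le s^K$ for all $i$ and $a$.*

*Proof.* Put $\theta=n/(8qr)>1$ and $K=24q^2r+1$. We cut each of the $r$ vtrees into *pieces*. Repeatedly take a lowest node with at least $\theta$ unassigned leaves below it, and make those leaves a piece. Any leftover leaves form a last piece.

Each piece has fewer than $2\theta$ leaves. Since $d=3qn$, each vtree has at most $K$ pieces. The complement of a piece is a disjoint union of at most $K$ sets, each being the leaf set of a subtree or the complement of one. By (R1) and (R2), $c_i$ has rank at most $s^K$ on each piece of its own vtree.

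Next, we successively choose two sets $P_a,Q_a$ of $X$-variables in each block. Each set will lie in a single piece of every vtree, and no piece will meet two sets. At any stage, the pieces containing earlier sets cover fewer than $2qr\cdot2\theta=n/2$ variables. So at least $n/2$ of the $X$-variables in the current block avoid them. By pigeonhole, at least $\beta n$ of these share a piece in every vtree, where $\beta=1/(2K^r)$. They form the next set.

By averaging, each block has a shift $\sigma$ and $m=\lceil\beta^2n\rceil$ indices $i$ with $X_i\in P_a$ and $X_{i+\sigma}\in Q_a$. These variables form $x_a$ and $y_a$, respectively. Set $S_\sigma$ and the corresponding $M_i$ to 1, and all remaining variables to 0. This gives the first claim. The second follows because a piece containing $P_a$ has no free variables other than $x_a$. ∎

The core of Theorem 1 is the following rank bound.

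**Lemma A.2.** *Let $k>\rho(r)$. There are $\varepsilon>0$ and $m_0$ such that the following holds for all $m\ge m_0$ and all algebraically independent weights. Replace each $\mathsf{DIST}(\mathbf U_a)$ in Eq. (2) by $\operatorname{Ham}(x_a,y_a)$, with $x_a,y_a\in\{0,1\}^m$. If real functions $c_1,\dots,c_r$ satisfy $\sum_ic_i^2=FG$, then $\operatorname{rank}_{x_a}(c_i)>2^{\varepsilon m}$ for some $i$ and $a$.*

We prove it by contradiction in the next two subsections. If it fails, then for every $\nu\in\mathbb N$ there is a counterexample with $m\ge\nu$ and all these ranks at most $2^{m/\nu}$. We usually omit $\nu$ from the notation.

### A.3 A ring of low-rank functions

**Derivations.** Extend the weights to a transcendence basis of $\mathbb R$ over $\mathbb Q$. In characteristic zero, derivations extend to algebraic extensions. Hence there are derivations $\partial_a:\mathbb R\to\mathbb R$ with $\partial_aw_b=\delta_{ab}$. They are additive, obey the Leibniz rule, and vanish on $\mathbb Q$. We apply them to real-valued functions value by value.

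**Choosing a base point.** Let $V_a^1$ be the real span of the affine functions of $x_a$ and all $x_a$-slices of $c_1,\dots,c_r$. Let $V_a^{t+1}$ be the span of all $gh$ and $\partial_bg$, for $g,h\in V_a^t$ and all blocks $b$. These spaces increase with $t$.

If $g_1,\dots,g_D$ is a basis of $V_a^t$, the Leibniz rule shows that the functions $g_ig_j$ and $\partial_bg_i$ span $V_a^{t+1}$. Its dimension is thus at most $D^2+qD$. Since $\dim V_a^1\le r2^{m/\nu}+m+1$, we have $\dim V_a^t=2^{o(m)}$ for each fixed $t$.

After discarding finitely many $\nu$, we can therefore choose $\tau=\tau(\nu)\to\infty$ with $\dim V_a^\tau<2^m$ for all $a$. Hence there are points $p_a\in\{0,1\}^m$ such that
$$\text{the indicator function of }p_a\text{ is not in }V_a^\tau.\tag{3}$$
From now on fix $y_a=p_a$, and put $f_a=\operatorname{Ham}(x_a,p_a)\in V_a^1$. This function vanishes only at $p_a$. It is integer-valued, so $\partial_bf_a=0$ for all $b$.

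Using primes for the blocks in $\mathcal I'$, put $z_j=\sum_lw_{jl}f_{jl}$ and $z'_j=\sum_lw'_{jl}f'_{jl}$. With $c=(c_1,\dots,c_r)^\top$, our identity reads
$$c^\top c=(z_1^2+\dots+z_r^2)\,G,\qquad G=(z'_1)^2+\dots+(z'_k)^2.\tag{4}$$

**The ring.** Let $W^t=\bigotimes_aV_a^t$, a space of functions of all the $x_a$. We have $W^tW^t\subseteq W^{t+1}$ and $\partial_aW^t\subseteq W^{t+1}$. By (R1), $c_i\in W^1$.

Fix a non-principal ultrafilter on the indices $\nu$. Consider sequences $(g_\nu)$ with $g_\nu\in W^t$ for some $t$ independent of $\nu$, and identify two of them if they agree on a set in the ultrafilter. They form a commutative $\mathbb Q$-algebra $\mathcal B$ with derivations $\partial_a$, in which Eq. (4) holds. The sequences of constant functions form a subfield $\mathbb K$, the ultrapower of $\mathbb R$.

Let $E$ substitute $x_a=p_a$ for all $a\in\mathcal I$, and let $E'$ do so for all $a\in\mathcal I'$. These are commuting idempotent ring endomorphisms of $\mathcal B$, and they commute with every $\partial_a$. A sum of real squares vanishes only if each term does, so Eq. (4) gives
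$$Ec=E'c=0.\tag{5}$$

The surjection $EE':\mathcal B\to\mathbb K$ has a maximal kernel $\mathfrak m$. Both $E$ and $E'$ preserve the complement of $\mathfrak m$. They therefore extend, as do the derivations, to the local ring $\mathcal O=\mathcal B_{\mathfrak m}$. Since each $z_j\in\mathfrak m$, the quotient
$$R=\mathcal O/(z_1,\dots,z_r)$$
is a nonzero local ring. The derivations $\partial_b$ with $b\in\mathcal I'$ annihilate every $z_j$, so they act on $R$.

Call a block *free* unless it is one of the $r$ blocks $(j,L)\in\mathcal I$.

**Lemma A.3.** *The element $G$ is a nonzerodivisor in $R$. Moreover, non-constant monomials in the free $f_a$ with pairwise disjoint supports form a regular sequence in $R$.*

*Proof.* We first establish the following principle.

> $(*)$ Suppose $u\in\mathcal B$ depends only on a nonempty set $\mathcal J$ of blocks and, as a function of them, vanishes only at $(p_a)_{a\in\mathcal J}$. Then $u$ is a nonzerodivisor modulo any ideal generated by elements $v_i$ that do not depend on these blocks.

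Let $ug=\sum_iv_ih_i$, choose $t$ with $g,h_i\in W^t$, and consider $\nu$ with $\tau\ge t$. Multiplication by $u$ is injective on $\bigotimes_{a\in\mathcal J}V_a^t$. Indeed, a nonzero element of its kernel would be supported at a single point, and one of its slices would contradict (3).

Let $\pi$ be a linear left inverse of this multiplication, defined on all functions of the blocks in $\mathcal J$. Applying $\pi\otimes\mathrm{id}$ gives $g=\sum_iv_i\,(\pi\otimes\mathrm{id})h_i$. The new coefficients lie in $W^t$, so they define elements of $\mathcal B$. This proves $(*)$.

The weights are linearly independent over $\mathbb Q$ and the $f_a$ are integer-valued. Hence $G$, and every nonempty partial sum of $z_j=\sum_lw_{jl}f_{jl}$, satisfies the hypothesis of $(*)$. Taking $u=G$ and localizing proves the first claim.

Now let $T$ be a set of free blocks, and write $f_T=\{f_b:b\in T\}$. Modulo $f_T$, the element $z_j$ equals its partial sum over the blocks outside $T$, which include $(j,L)$. By $(*)$,
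$$z_j\text{ is a nonzerodivisor modulo }(f_T,z_1,\dots,z_{j-1}).\tag{6}$$
Let $a\notin T$ be free. By $(*)$, $f_a$ is a nonzerodivisor modulo $(f_T)$. Suppose it is one modulo $(f_T,z_1,\dots,z_{j-1})$. Using (6) for both $T$ and $T\cup\{a\}$, fact (C3) shows that it is one modulo $(f_T,z_1,\dots,z_j)$.

By induction on $j$ and localization, every sequence of distinct free $f_a$ is regular in $R$. Repeated use of (C1) gives the claim for monomials. ∎

### A.4 Extracting the Hurwitz matrices

For $l\le L-1$, let $J_l$ be the $r\times r$ matrix with columns $\partial_{1l}c,\dots,\partial_{rl}c$. Put $\Lambda_l=\operatorname{diag}(f_{1l},\dots,f_{rl})$ and $\varphi_l=\det\Lambda_l$. Differentiating Eq. (4) once, and then once more, gives in $\mathcal O$
$$J_l^\top c=G\Lambda_lz,\qquad J_l^\top J_l\equiv G\Lambda_l^2\pmod{(c_1,\dots,c_r)}.\tag{7}$$

**Lemma A.4.** *All $c_i$ vanish in $R$.*

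*Proof.* Let $\mathfrak c=(c_1,\dots,c_r)R$.

**Constructing an idempotent.** Put $h_l=(\det J_l)^2$ and $g_l=G^r\varphi_l^2$. In $R$ we have $J_l^\top c=0$, and multiplying by the adjugate gives $h_l\mathfrak c=0$. Taking determinants in the second part of Eq. (7) gives $g_l-h_l\in\mathfrak c$. Hence
$$h_lg_{l'}=h_lh_{l'}=h_{l'}g_l\qquad\text{for all }l,l'\le L-1.$$
By Lemma A.3, each $g_l$ is a nonzerodivisor. In the total ring of fractions of $R$, the element $e=h_l/g_l$ is therefore independent of $l$. It satisfies $e^2=e$ and $e\mathfrak c=0$.

**Removing its denominator.** Consider the ideal $\mathfrak d=\{u\in R:ue\in R\}$. It contains $G^r\varphi_1^2$ and $G^r\varphi_2^2$. The sequence $\varphi_1^2,\varphi_2^2$ is regular, so (C4) applied to $G^re$ gives $G^r\in\mathfrak d$.

Every derivation annihilates $e$, because $(2e-1)\partial e=0$ and $(2e-1)^2=1$. So for $b\in\mathcal I'$ and $u\in\mathfrak d$, we have $(\partial_bu)e=\partial_b(ue)\in R$. Thus $\mathfrak d$ is stable under $\partial_b$, and it contains
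$$\partial_b^{2r}(G^r)=(2r)!\,f_b^{2r}.$$
Applying (C4) with two different blocks $b\in\mathcal I'$ gives $e\in R$. Since $R$ is local, $e$ is 0 or 1.

**Excluding $e=0$.** The ideal $\mathfrak cR[1/G]$ is proper. Otherwise $G^N\in(z,c)\mathcal O$ for some $N$. The map $E$ fixes $G$ and annihilates $z$ and $c$, so we would get $G^N=0$, contradicting Lemma A.3.

If $e=0$, then every $h_l$ is zero and every $g_l$ lies in $\mathfrak c$. As $L-1\ge r+1$, the ideal $\mathfrak cR[1/G]$ then contains the regular sequence $\varphi_1^2,\dots,\varphi_{r+1}^2$. It has $r$ generators, which contradicts (C2). Hence $e=1$ and $\mathfrak c=e\mathfrak c=0$. ∎

*Proof of Lemma A.2.* Work in $R'=R[1/\varphi_1]$ and put $H=J_1\Lambda_1^{-1}$. By Lemma A.4 and Eq. (7),
$$H^\top H=G\,I.\tag{8}$$

Let $\mathfrak h\subseteq R'$ be the ideal generated by the $r^2$ entries of $H$. We claim it is proper. Otherwise, some power $\varphi_1^N$ lies in the ideal of $\mathcal O$ generated by the $z_j$ and the entries of $J_1$. The map $E'$ fixes $z$ and $\varphi_1$. It annihilates $J_1$ by Eq. (5), as it commutes with the derivations. We would get $\varphi_1^N=0$ in $R$, contradicting Lemma A.3.

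Put $\psi_l=f'_{1l}\cdots f'_{kl}$ for $l\le r^2+1$. By Lemma A.3, any positive powers of these elements form a regular sequence in $R'$. By (C2), some $\psi_l$ is therefore not nilpotent modulo $\mathfrak h$. Choose a prime ideal $\mathfrak p\supseteq\mathfrak h$ with $\psi_l\notin\mathfrak p$. The fraction field $\kappa$ of $R'/\mathfrak p$ has characteristic zero.

Apply $\partial'_{il}\partial'_{jl}$ to Eq. (8), for $i,j\in[k]$, and then map to $\kappa$. Every term with an undifferentiated $H$ vanishes, which leaves
$$(\partial'_{il}H)^\top(\partial'_{jl}H)+(\partial'_{jl}H)^\top(\partial'_{il}H)=2\delta_{ij}(f'_{jl})^2I.$$
Each $f'_{jl}$ is nonzero in $\kappa$. So the matrices $A_j=(\partial'_{jl}H)/f'_{jl}$ satisfy Eq. (1) over $\kappa$. Theorem 0 gives $k\le\rho(r)$, a contradiction. ∎

*Proof of Theorem 1.* Each inner sum in Eq. (2) has $O(n^2)$ monomials, and a monomial has a circuit of size $O(d)$ on any vtree. This gives the upper bounds. If $FG=\sum_ic_i^2$ with $|c_i|\le s$, then Lemmas A.1 and A.2 give $s^K>2^{\varepsilon\eta n}$ for large $n$. Hence $s\ge2^{\Omega(d)}$. ∎

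**Constants and rational weights.** The exponent depends only on $r$ and $k$, although the ultraproduct gives no explicit value for it.

For fixed large $n$, consider the weight vectors for which the size bound fails. There are finitely many circuit graphs below the bound, each with finitely many real parameters. So this set is semialgebraic, by the Tarski–Seidenberg theorem. It misses the dense set of algebraically independent vectors, and is therefore nowhere dense. Thus Theorem 1 also holds for some rational weights, whose bit length we do not bound.

### A.5 Long products from self-dual codes

*Proof of Theorem 2.* By padding with zero squares, assume $8\mid k$. There are then real symmetric matrices $\gamma_1,\dots,\gamma_k$ of order $2^{k/2}$ that anticommute and square to $I$, given by the standard real Clifford representation.

For $S\subseteq[k]$, let $\gamma_S$ be the product of the $\gamma_j$, $j\in S$, in increasing order. The anticommutation relations give three facts:

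- if $|T|$ is even, then $\gamma_S\gamma_T=(-1)^{|S\cap T|}\gamma_T\gamma_S$;
- if $|T|$ is even and nonzero, then $\operatorname{tr}\gamma_T=0$;
- if $4$ divides $|T|$, then $\gamma_T$ is a symmetric involution.

**Projectors from codes.** Identify subsets of $[k]$ with binary words. A linear code is *doubly even* if all its weights are divisible by 4. Any two of its words then have even intersection. For such a code with basis $T_1,\dots,T_t$, and any choice of signs, the matrix $\prod_i(I\pm\gamma_{T_i})/2$ is an orthogonal projector. Expanding it and taking the trace shows that its rank is $2^{k/2-t}$.

Let $C$ be a doubly even self-dual code of length $k$ and minimum distance $\Delta$. Its projector has rank one, and we let $\xi$ be a unit vector in its range. If $S\notin C=C^\perp$, then $\gamma_S$ anticommutes with some $\gamma_T$, $T\in C$. Since $\gamma_T\xi=\pm\xi$, we obtain
$$\xi^\top\gamma_S\,\xi=0\qquad\text{whenever }0<|S|<\Delta.\tag{9}$$
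Let $C'$ be a doubly even code of length $k$ and dimension $t$, all of whose weights are *less* than $\Delta$. Let $\Pi$ be its projector.

**The identity.** Put $\Gamma(u)=\sum_ju_j\gamma_j$. For unit vectors $u^{(1)},\dots,u^{(M)}\in\mathbb R^k$, the matrix $g=\Gamma(u^{(M)})\cdots\Gamma(u^{(1)})$ is orthogonal. For a unit vector $u$, we have $\Gamma(u)\Gamma(v)\Gamma(u)=\Gamma(2\langle u,v\rangle u-v)$. Hence $g^\top\Gamma(v)g=\Gamma(Ov)$ for an orthogonal matrix $O$.

It follows that $g^\top\gamma_Sg$ is a product of $|S|$ anticommuting matrices of the form $\Gamma(v)$. Such a product equals its antisymmetrization, so it is a linear combination of the $\gamma_{S'}$ with $|S'|=|S|$. By Eq. (9), only the identity term in the expansion of $\Pi$ contributes to
$$\|\Pi g\xi\|^2=\xi^\top g^\top\Pi g\,\xi=2^{-t}.$$
By multilinearity, for arbitrary vectors $u^{(i)}$,
$$\big\|2^{t/2}\,\Pi\,\Gamma(u^{(M)})\cdots\Gamma(u^{(1)})\,\xi\big\|^2=\prod_{i=1}^M\|u^{(i)}\|^2.\tag{10}$$

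The all-ones word belongs to $C^\perp=C$. Moreover, $\gamma_{[k]}$ anticommutes with every $\Gamma(u)$ and commutes with $\Pi$. So the vector in Eq. (10) lies in the range of $\Pi(I\pm\gamma_{[k]})/2$, with a sign that does not depend on the $u^{(i)}$. This projector belongs to the doubly even code spanned by $C'$ and the all-ones word, which has dimension $t+1$. In an orthonormal basis of its range, Eq. (10) is a sum of
$$N=2^{k/2-1-t}=\delta(k)/2^t$$
squares.

**The circuit.** Substitute the $k$ circuits of the $i$-th factor for $u^{(i)}$, and perform the matrix–vector products in order. The factors have disjoint scopes, so all resulting circuits respect the vtree that joins their vtrees one at a time. Each factor adds $O_k(1)$ units and edges, for a total size of $O_k(s)$.

**Choosing the codes.** For $k=24$, let $C$ be the extended Golay code, with $\Delta=8$. Let $C'$ be the simplex code on seven coordinates, which has dimension 3 and nonzero weights equal to 4. Then $N=256$.

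For every large $k$ divisible by 8, there is a doubly even self-dual code with $\Delta>0.11k$ (MacWilliams, Sloane, and Thompson 1972). Let $C'$ consist of $\lfloor0.11k/8\rfloor$ copies of the extended Hamming $[8,4,4]$ code on disjoint coordinates. Then $t\ge0.055k-4$ and $N\le2^{0.445k+3}$. For the finitely many remaining $k$, let $C$ be a direct sum of extended Hamming codes and $C'=\{0\}$. ∎

### A.6 Continuous variables

*Proof of Theorem 3.* Proposition 1 gives $r\le k*\ell$. Conversely, suppose $F_kF'_\ell=\|c\|^2$, where $c$ is a vector of $r$ circuits. Call the variables $t_1,\dots,t_d$. Then $c=P(\phi_1(t_1),\dots,\phi_d(t_d))$, where $P$ is a polynomial map and $\phi_i$ collects the finitely many input functions of $t_i$.

Consider the pairs $(t,v)$ with $t\in[0,1]$ such that
$$\|P(v,\phi_2(t_2),\dots,\phi_d(t_d))\|^2=(F_kF'_\ell)(t,t_2,\dots,t_d)\qquad\text{for all }t_2,\dots,t_d.$$
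Each choice of $t_2,\dots,t_d$ imposes a polynomial equation on $(t,v)$. By Hilbert's basis theorem, finitely many of these equations suffice, so the set of pairs is semialgebraic. It contains the graph of $\phi_1$, and hence projects onto $[0,1]$.

Such a projection has a semialgebraic section, and a univariate semialgebraic function is analytic outside a finite set (Bochnak, Coste, and Roy 1998). Replace $\phi_1$ by this section, which preserves $\|c\|^2=F_kF'_\ell$. Do the same for $\phi_2,\dots,\phi_d$ in turn.

Choose $t_0\in(0,1)$ at which all the new input functions are analytic. Set $Y_j=Y'_j=t_0$, $X_j=t_0+u_j$ and $X'_j=t_0+v_j$. Near the origin, $c(u,v)$ is analytic and
$$\|c(u,v)\|^2=\|u\|^2\|v\|^2.$$
In particular, $c$ vanishes whenever $u=0$ or $v=0$. Its Taylor expansion is therefore a bilinear map $B(u,v)$ plus terms of degree at least three. Comparing terms of degree four gives $\|B(u,v)\|^2=\|u\|^2\|v\|^2$. This is a real formula of type $[k,\ell,r]$, so $r\ge k*\ell$. ∎
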